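\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\RM}{\operatorname{RM}}

\title{Interpolation in Many Variables Is as Hard as\\ Solving Sparse Linear Systems over Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\F$ be a finite field. In multivariate interpolation we receive $N=d^m$ points of $\F^m$ with a value at each, and look for a polynomial of individual degree less than $d$ that takes these values. Mohapatra recently obtained the running time $N^{2+o(1)}\poly(m,d,\log|\F|)$, for growing $d$, from Wiedemann's method for sparse linear systems. We prove that the exponent $2$ in this bound cannot be lowered without beating Wiedemann's method on all sparse systems.

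More precisely, fix a prime $p$. Let $\sigma$ be the worst-case exponent of solving sparse linear systems over $\F_p$, and let $\iota_m$ be that of $m$-variate interpolation over finite fields of characteristic $p$. We show that
\[
(1-1/m)\,\sigma\;\le\;\iota_m\;\le\;\sigma\qquad\text{for every } m\ge3 .
\]
This holds separately for deterministic and randomized algorithms, and for nonsingular and arbitrary matrices. We also show that worst-case erasure decoding of binary Reed--Muller codes of constant rate has exactly the exponent of sparse linear systems over $\F_2$. For two variables we obtain a reduction from dense linear systems, but only when the points may lie in algebraic extensions of $\F$.
\end{abstract}

\section{Introduction}

A linear system over a finite field with at most $s$ unknowns, equations and nonzero coefficients can be solved in $\Ot(s^2)$ field operations. This was shown by Wiedemann~\cite{W86} in 1986, and we know of no algorithm with a smaller exponent over any finite field. Some structured systems are much easier. Univariate interpolation, for example, takes near-linear time~\cite{BM74}.

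We study interpolation in $m$ variables. The input consists of $N=d^m$ distinct points $\alpha_1,\dots,\alpha_N\in\F^m$ and values $\beta_1,\dots,\beta_N\in\F$. The task is to find a polynomial $f$ of individual degree less than $d$ with $f(\alpha_i)=\beta_i$ for all $i$, or to report that there is none. The matrix $V$ of this linear system is the \emph{multivariate Vandermonde matrix}, which can be singular when $m\ge2$.

Over finite fields and for growing $d$, one can multiply $V$ by a vector in near-linear time~\cite{KU11,BGKM23,BGGKU24}. Mohapatra~\cite{Moh26} combined this with Wiedemann's method to interpolate in time $N^{2+o(1)}\poly(m,d,\log|\F|)$. That algorithm is deterministic when $V$ has constant co-rank, and randomized in general. It leaves two natural questions. Can interpolation be made near-linear, as evaluation was, or at least subquadratic? And can the randomness be removed at every rank?

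We show that in fixed characteristic, as the number of variables grows, each question is equivalent to the same question for \emph{all} sparse linear systems. Fix a prime $p$. Write $\sigma$ for the best exponent of $s$ in solving sparse systems over $\F_p$. Write $\iota_m$ for the best exponent of $N$ in $m$-variate interpolation over finite fields of characteristic $p$. Both are worst-case exponents, defined in Section~\ref{sec:prelim}.

\begin{theorem}[Main theorem]\label{thm:main}
For every prime $p$ and every $m\ge3$,
\[
\Bigl(1-\frac1m\Bigr)\sigma\;\le\;\iota_m\;\le\;\sigma .
\]
In particular $\iota_m\to\sigma$ as $m\to\infty$. This holds for deterministic algorithms and for randomized algorithms. In either case it holds with or without the promise, on both sides, that the matrix is nonsingular.
\end{theorem}

The theorem has the following consequences, proved in Corollary~\ref{cor:cons}.
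\begin{itemize}
\item An interpolation algorithm with running time $N^{2-\varepsilon}\poly(m,d,\log|\F|)$ would give $\sigma\le2-\varepsilon$. So the exponent in~\cite{Moh26} is optimal if Wiedemann's is.
\item If $\sigma=2$, then $m$-variate interpolation has exponent at least $2-2/m$. Already three variables need exponent $4/3$.
\item Near-linear interpolation for every fixed $m$ would solve \emph{dense} $n\times n$ systems over $\F_p$ in time $O(n^{2+\varepsilon})$ for every $\varepsilon>0$.
\item In characteristic $p$, interpolation at arbitrary rank has deterministic exponent at most $2$ for every fixed $m$ if and only if sparse systems of arbitrary rank do.
\end{itemize}

Large degree is not needed for hardness, and a bound on total degree can replace the bound on individual degree.

\begin{theorem}[Informal; see Corollary~\ref{cor:fixed-d} and Theorem~\ref{thm:rm}]
Fix $d\ge2$ and a finite field of characteristic $p$ with more than $d$ elements, and let the number of variables grow. Then interpolation has exponent at least $\sigma$. For $p=2$, worst-case erasure decoding of binary Reed--Muller codes of constant rate has exponent exactly $\sigma$ in the block length.
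\end{theorem}

These results are reductions, so the lower bounds depend on the unknown value of $\sigma$. The hard point sets are highly structured, and they rely on the exact degree bound. We prove nothing about random points or random erasures. The case $m=2$ with points in $\F^2$ remains open. For two variables we show only that dense $n\times n$ systems reduce to interpolation at $O(n^2)$ points whose coordinates are algebraic over $\F$ (Proposition~\ref{prop:biv}).

\section{Proof Overview}

\paragraph*{Interpolation contains line sums.}
Take a set $S\subseteq\F$ of size $d$ and one more element $\theta$. Scale the Lagrange basis of $S$ so that every basis polynomial equals $1$ at $\theta$. In the resulting product basis, $f$ is an array of coefficients indexed by the grid $S^m$. Up to known nonzero factors, evaluation at a grid point reads one cell. Evaluation at a point with one coordinate equal to $\theta$ reads the sum along an axis-parallel line. We may therefore set any cells to zero and prescribe any line sums of the remaining cells, which we call \emph{live}.

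\paragraph*{Line sums contain every sparse system.}
The grid has $md^{m-1}$ lines, so it can hold at most that many independent line sums. We show that it can hold an arbitrary sparse system of size $\Omega(d^{m-1})$, for fixed $m$ and $p$.

Each unknown becomes a cell and each equation becomes a line. Each nonzero coefficient becomes a \emph{wire} between them. A wire is a chain of lines with sum zero, each containing exactly two live cells. The difficulty is that a line crosses the whole grid, so any stray live cell on it corrupts its equation.

To prevent this we split every coordinate into a \emph{digit} and a \emph{tag}. The digits follow a Bene\v s permutation network, with the last digit used as a checksum. This separates wires that are at the same stage of the network. The tags record the stage, and separate everything else. Only $O(m)$ tags are needed.

\paragraph*{Other polynomial spaces.}
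One coordinate of the grid can be simulated by a block of variables. This handles small $d$. For Reed--Muller codes, we encode a coordinate as a binary word of fixed weight, and the all-ones word plays the role of $\theta$.

\paragraph*{The converse.}
In fixed characteristic, multiplication by $V$ has an $\F_p$-linear program of length about $N^{1+\varepsilon}$. One equation per instruction turns interpolation into a sparse system.

\section{Related Work}

\noindent\textbf{Algorithms for interpolation.}
Interpolation takes near-linear time on grids, and fast algorithms extend to their downward-closed subsets~\cite{HS13}. For arbitrary points, $V$ has displacement rank at most $d^{m-1}$. Structured linear algebra then gives the exponent $1+(\omega-1)(1-1/m)$, where $\omega$ is the exponent of matrix multiplication~\cite{BJS08,JNSV17,KN26}. With $\omega\le9/4$~\cite{OAI26,DLSW26}, this is at most $11/6$ for $m=3$. For large $m$, the bound of~\cite{Moh26} is better. For sufficiently generic points that are fixed in advance, interpolants of nearly minimal degree can be found in near-linear time after precomputation~\cite{NRS20,HL21}. We know of no earlier reduction from general linear systems to interpolation that yields an exponent above $1$.

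\medskip
\noindent\textbf{Complete problems for linear systems.}
Kyng and Zhang~\cite{KZ17} showed that several mild generalizations of Laplacian systems are as hard to solve approximately as general real systems. Ding, Kyng, Probst Gutenberg and Zhang~\cite{DKPZ22} did the same for boundary operators of simplicial complexes. We take this viewpoint from them. The closest precedent for our embedding is due to De Loera and Onn~\cite{DO06}, who represent every rational polytope by the line sums of a three-way table of polynomial size. We need a grid with only $O(s^{m/(m-1)})$ cells, since a quadratic loss would make our lower bound trivial.

\medskip
\noindent\textbf{Reed--Muller codes.}
These codes achieve capacity on the erasure channel~\cite{KKMPSU17}. Fewer erasures than the minimum distance can be corrected in near-linear time; see for example~\cite{ASS26}. For arbitrary patterns, Wiedemann's method with the fast encoder takes near-quadratic time. Didier~\cite{Did06} used this combination to compute the algebraic immunity of Boolean functions.

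\medskip
\noindent\textbf{Borrowed tools.}
Lemma~\ref{lem:benes} is the classical construction of Bene\v s~\cite{Ben65}. The program in Lemma~\ref{lem:program} combines the inverse Kronecker substitution of Kedlaya and Umans~\cite{KU11} with the restriction to curves of Bhargava, Ghosh, Kumar and Mohapatra~\cite{BGKM23}. We include proofs of both.

\section{Organization}

Section~\ref{sec:normal} brings a sparse system to a normal form, and Section~\ref{sec:embed} embeds it in a grid. Sections~\ref{sec:lower} and~\ref{sec:upper} give the two reductions behind Theorem~\ref{thm:main}. Section~\ref{sec:rm} treats Reed--Muller codes, and Section~\ref{sec:biv} treats two variables.

\section{Preliminaries and Notation}\label{sec:prelim}

The prime $p$ is fixed, and constants may depend on it. A field $\F$ with $p^\nu$ elements is given as $\F_p[t]$ modulo an irreducible polynomial. Time is measured on a random access machine with logarithmic word size. We write $[n]=\{1,\dots,n\}$, and $\Ot$ hides polylogarithmic factors. We use that univariate multipoint evaluation and gcd take a near-linear number of field operations~\cite[Chapters 10--11]{GG03}.

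\paragraph{Exponents.}
The \emph{size} of an $n\times n$ system $A\vx=\vb$ is $n$ plus the number of nonzero entries of $A$. A rectangular system is made square by adding zero rows or columns. To \emph{solve} a system is to output a solution or to report that none exists.

A \emph{setting} consists of two choices. Algorithms are deterministic or bounded-error randomized, and matrices are arbitrary or promised to be nonsingular. In a given setting:
\begin{itemize}
\item $\sigma$ is the infimum of all $\tau$ such that systems of size $s$ over $\F_p$ can be solved in time $O(s^\tau)$;
\item $\iota_m$ is the infimum of all $\tau$ such that $m$-variate interpolation over all finite fields $\F$ of characteristic $p$ can be solved in time $N^\tau\poly(\log|\F|)$. The polynomial may depend on $m$ and $\tau$.
\end{itemize}
Both exponents are at least $1$. We have $\sigma\le2$ in the two randomized settings and in the deterministic nonsingular setting~\cite{W86,KS91}.

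\paragraph{Extensions.}
A square system $A'\vx'=\vb'$ over $\F_p$ is an \emph{extension} of the square system $A\vx=\vb$ if the following hold.
\begin{enumerate}
\item The matrix $A'$ depends only on $A$, and $\vb'$ depends linearly on $\vb$.
\item The unknowns $\vx$ are among the unknowns $\vx'$. Over every field containing $\F_p$, and for every $\vb$, dropping the other unknowns is a bijection between the two solution sets.
\end{enumerate}
Taking $\vb=0$ shows that $A$ and $A'$ have the same co-rank. An extension of an extension is an extension.

A \emph{linear program} here means a straight-line program in which each instruction defines a new variable as an $\F_p$-linear combination of at most two earlier ones. Suppose that such a program, of length $\ell$, computes $A\vx$ for an $n\times n$ matrix $A$. Write one equation for each instruction, and equate the outputs to $\vb$. This gives an extension of size $O(n+\ell)$, because each new variable is determined by $\vx$.

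\paragraph{Line-sum systems.}
Let $\Sigma$ be a finite alphabet and let $\star\notin\Sigma$. A \emph{cell} is a word in $\Sigma^k$. A \emph{line in direction $j$} is a word of length $k$ with $\star$ in position $j$ and letters of $\Sigma$ elsewhere. It contains the cells that agree with it outside position $j$.

A \emph{line-sum system} consists of a set $E$ of \emph{live} cells, a set $\Lambda$ of lines, and values $\gamma_\lambda\in\F_p$. It has an unknown $z_g$ for each $g\in E$, and the equations
\[
\sum_{g\in E,\ g\text{ on }\lambda}z_g=\gamma_\lambda\qquad(\lambda\in\Lambda).
\]

\section{Main Results}

\subsection{A normal form and a routing lemma}\label{sec:normal}

\begin{lemma}\label{lem:normal}
Every square system of size $s$ over $\F_p$ has an extension of order $O(s)$ whose matrix has entries in $\{0,1\}$, with at most three ones in each row and column. It can be computed deterministically in time $\Ot(s)$.
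\end{lemma}

\begin{proof}
By repeated doubling, $A\vx$ is computed by $O(s\log p)$ additions. We rewrite this program using only the instructions $w=-u$ and $w=-u-v$. An addition becomes $w=-u-v$ followed by a negation.

Next, suppose a variable is read $t$ times. Here an output counts as a read, and a repeated operand counts twice. Attach to the variable a binary tree of negations with $t$ leaves, add one more negation at each leaf of odd depth, and give each read its own leaf. The length grows by a constant factor. Now every variable is read at most twice, and the operands of every instruction are distinct.

The equations of this program have the forms $w+u=0$, $w+u+v=0$ and $w=b_i$. A zero row of $A$ gives the equation $0=b_i$. Each variable occurs in at most one equation that defines it and in at most two that read it.
\end{proof}

\begin{lemma}[Bene\v s]\label{lem:benes}
Let $D$ be a power of two. Every permutation $\pi$ of $\Z_D^r$ is a composition of $2r-1$ permutations, each changing only one digit, in the order $1,2,\dots,r,\dots,2,1$. They can be found deterministically in time $D^r\poly(r,\log D)$.
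\end{lemma}

\begin{proof}
The case $r=1$ is trivial. For $r>1$, form a bipartite multigraph on two copies of $\Z_D^{r-1}$. For each $a$, join the last $r-1$ digits of $a$ to the last $r-1$ digits of $\pi(a)$. The graph is $D$-regular. Taking alternate edges of Euler tours splits it into two $D/2$-regular graphs. After $\log_2D$ rounds we have $D$ perfect matchings, which we index by $\Z_D$.

The first permutation replaces digit $1$ of $a$ by the index of its edge. Each matching is a permutation of $\Z_D^{r-1}$. We realize these $D$ permutations recursively and in parallel, keeping digit $1$ fixed. The last permutation writes digit $1$ of $\pi(a)$.
\end{proof}

\subsection{Embedding a sparse system in a grid}\label{sec:embed}

\begin{proposition}\label{prop:embed}
There is a constant $C\ge1$, depending only on $p$, with the following property. Let $k\ge3$ and $R$ be positive integers with
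\[
Cs\le\Bigl(\frac{R}{30k}\Bigr)^{k-1}.
\]
Then every square system of size $s$ over $\F_p$ has an extension that is a line-sum system on $\Sigma^k$ with $|\Sigma|\le R$. It can be computed deterministically in time $R^{k-1}\poly(k,\log R)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:normal}, we may start from a system $B\vx=\vb$ of order $n\le Cs$ in normal form. Let $D$ be the largest power of two with $D\le R/(15k)$. Then $D>R/(30k)$, so $n\le D^{k-1}$. Put
\[
H=\{a\in\Z_D^k: a_1+\dots+a_k=0\}.
\]
This set has $D^{k-1}$ elements, and no line of $\Z_D^k$ contains two of them. Index both the rows and the columns of $B$ by a subset $H_0\subseteq H$.

A bipartite graph of maximum degree three has a proper edge colouring with three colours, which can be found in linear time~\cite{COS01}. Hence $B=B_1+B_2+B_3$, where each $B_c$ is a partial permutation matrix. Let $W_c\subseteq H_0$ be the set of nonzero columns of $B_c$. Choose a permutation $\pi_c$ of $H$ such that, for each $a\in W_c$, the one in column $a$ of $B_c$ lies in row $\pi_c(a)$.

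\paragraph*{Directions.}
A wire of colour $c\in\{1,2,3\}$ makes $L=5k-5$ steps. Their directions $j_c(1),\dots,j_c(L)$ are
\[
\underbrace{c,\ c'}_{\text{opening}},\quad
\underbrace{1,k,\ 2,k,\ \dots,\ k-1,k,\ \dots,\ 2,k,\ 1,k}_{\text{routing: }2(2k-3)\text{ steps}},\quad
\underbrace{1,2,\dots,k-1}_{\text{closing}},
\]
where $c'=3$ if $c=2$, and $c'=2$ otherwise. Consecutive directions are different, and the routing phase uses every direction.

\paragraph*{Digits.}
For $a\in H$ we define a walk $a=a^{c,0},a^{c,1},\dots,a^{c,L}=\pi_c(a)$ in $\Z_D^k$, in which step $t$ changes at most the digit $j_c(t)$. The opening and closing steps change nothing.

For the routing phase, identify $H$ with $\Z_D^{k-1}$ through its first $k-1$ digits, and apply Lemma~\ref{lem:benes} to $\pi_c$. Each of the $2k-3$ factors takes two steps. The first changes the digit prescribed by that factor. The second changes digit $k$ so as to return to $H$.

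For every step $t$, at least one of the maps $a\mapsto a^{c,t-1}$ and $a\mapsto a^{c,t}$ is a permutation of $H$. Since no line contains two elements of $H$, we obtain:
\begin{itemize}
\item[(D)] For fixed $c$ and $t$, the lines in direction $j_c(t)$ through $a^{c,t-1}$ and $a^{c,t}$ are disjoint for distinct $a\in H$.
\end{itemize}

\paragraph*{Tags.}
The set of tags is $T=\{0,\infty\}\cup(\{1,2,3\}\times[L])$. We call a tag $(c,t)$ \emph{private to $c$}. Define tag vectors $u^{c,t}\in T^k$ as follows. All three colours start at $u^{c,0}=(0,\dots,0)$. Step $t$ overwrites position $j_c(t)$. It writes $(c,t)$ in the opening and routing phases, and it writes $\infty$ in the closing phase. The vectors then have these shapes:
\begin{itemize}
\item $u^{c,1}$ has a private tag in position $c$ and zeros elsewhere;
\item for $2\le t\le L-1$, the vector $u^{c,t}$ has at least two private tags;
\item $u^{c,L}$ has $\infty$ in positions $1,\dots,k-1$ and a private tag in position $k$.
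\end{itemize}
Within one colour, a position never returns to an earlier tag. Together with the shapes above, this shows that the vectors $u^{c,t}$ with $t\ge1$ are nonzero and pairwise distinct. We claim:
\begin{itemize}
\item[(T)] For $1\le t\le L$, the only tag vectors that agree with $u^{c,t}$ outside position $j_c(t)$ are $u^{c,t-1}$ and $u^{c,t}$.
\end{itemize}
First consider a vector $u^{c,t'}$ of the same colour. It can agree with $u^{c,t}$ outside $j_c(t)$ only if every step between times $t$ and $t'$ has direction $j_c(t)$. Consecutive directions differ, so $t'\in\{t-1,t\}$.

Now consider $u^{e,t'}$ with $e\ne c$ and $t'\ge1$. If $t\ge2$, then $u^{c,t}$ has a tag private to $c$ outside position $j_c(t)$. For $t=L$ this uses $j_c(L)=k-1$. That tag does not occur in $u^{e,t'}$. If $t=1$, agreement would force $u^{e,t'}$ to vanish outside position $c$. But its entry in position $e$ is nonzero. This proves (T).

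\paragraph*{The system.}
Let $\Sigma=\Z_D\times T$, so that $|\Sigma|=D(3L+2)\le15kD\le R$. We write a cell as a pair formed by a digit vector and a tag vector. The live cells are:
\begin{itemize}
\item a \emph{root} $g(a)=(a,(0,\dots,0))$ for each $a\in H_0$, whose unknown is $x_a$;
\item a cell $g(c,t,a)=(a^{c,t},u^{c,t})$ for each colour $c$, each $a\in W_c$ and each $t\in[L]$.
\end{itemize}
They are distinct by (D) and the distinctness of the tag vectors. Write $g(c,0,a)=g(a)$. The lines are:
\begin{itemize}
\item a \emph{wire line} in direction $j_c(t)$ through $g(c,t,a)$, for each $c$, each $a\in W_c$ and each $t\in[L]$, with value $0$;
\item a \emph{terminal line} $((i_1,\infty),\dots,(i_{k-1},\infty),\star)$ for each $i\in H_0$, with value $(-1)^Lb_i$.
\end{itemize}

\paragraph*{Proof of correctness.}
Take the wire line indexed by $(c,t,a)$. By (T), a live cell on it has tag vector $u^{c,t-1}$ or $u^{c,t}$. By (D), that cell comes from the same $a$. So the line contains exactly two live cells, $g(c,t-1,a)$ and $g(c,t,a)$.

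The only tag vectors with $\infty$ in their first $k-1$ positions are the $u^{c,L}$. An element of $H$ is determined by its first $k-1$ digits. So the live cells on the terminal line of $i$ are exactly the cells $g(c,L,a)$ with $a\in W_c$ and $\pi_c(a)=i$.

The wire lines are distinct because they contain different pairs of live cells. The terminal lines are distinct because their digits differ. No wire line is terminal, because it contains a cell with $t<L$. Therefore
\[
|E|=|\Lambda|=n+L\,(|W_1|+|W_2|+|W_3|),
\]
and the system is square. The wire equations hold exactly when $z_{g(c,t,a)}=(-1)^tx_a$ for all $c,t,a$. Given these, the terminal equation of $i$ reads $(-1)^L(B\vx)_i=(-1)^Lb_i$. So we have an extension of $B\vx=\vb$.

\paragraph*{Time complexity.}
We compute one edge colouring, apply Lemma~\ref{lem:benes} three times, and list $O(kD^{k-1})$ words of length $k$.
\end{proof}

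\subsection{From sparse systems to interpolation}\label{sec:lower}

\begin{theorem}\label{thm:reduction}
Let $3\le k\le m$, $h=\lfloor m/k\rfloor$, $d\ge2$ and $N=d^m$. Let $\F$ be any finite field of characteristic $p$ with $|\F|>d$. Let $A\vx=\vb$ be a square system over $\F_p$ whose size $s$ satisfies
\begin{equation}\label{eq:capacity}
Cs\le\Bigl(\frac{d^h}{30k}\Bigr)^{k-1}.
\end{equation}
Then one can compute $N$ distinct points of $\F^m$, and values at these points, such that:
\begin{enumerate}
\item the points do not depend on $\vb$, and their Vandermonde matrix has the same co-rank as $A$;
\item an interpolant of individual degree less than $d$ exists if and only if $A\vx=\vb$ is solvable;
\item from any such interpolant one can compute a solution of $A\vx=\vb$ over $\F_p$.
\end{enumerate}
Both computations are deterministic and take time $\Ot(N)\poly(\log|\F|)$.
\end{theorem}

\begin{proof}
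Apply Proposition~\ref{prop:embed} with $R=d^h$ to obtain a line-sum system $(E,\Lambda,\gamma)$. Choose $S\subseteq\F$ with $|S|=d$, and $\theta\in\F\setminus S$. For $a\in S$ define
\begin{equation}\label{eq:basis}
\varphi_a(y)=\prod_{a'\in S\setminus\{a\}}\frac{y-a'}{\theta-a'} .
\end{equation}
Then $\varphi_a(\theta)=1$, the polynomial $\varphi_a$ vanishes on $S\setminus\{a\}$, and $w_a:=\varphi_a(a)$ is nonzero. The $\varphi_a$ form a basis of the polynomials of degree less than $d$. So every $f$ of individual degree less than $d$ has a unique expansion
\[
f=\sum_{g\in S^m}z_g\,\varphi_{g_1}(y_1)\cdots\varphi_{g_m}(y_m).
\]
For $\alpha\in(S\cup\{\theta\})^m$, say that $g\in S^m$ \emph{matches} $\alpha$ if $g_j=\alpha_j$ whenever $\alpha_j\ne\theta$. Then
\begin{equation}\label{eq:wildcard}
f(\alpha)=w(\alpha)\sum_{g\text{ matches }\alpha}z_g,
\qquad\text{where } w(\alpha)=\prod_{j:\,\alpha_j\ne\theta}w_{\alpha_j}\ne0 .
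\end{equation}

Encode the letters of $\Sigma$ by distinct words of $S^h$, and encode $\star$ by $h$ copies of $\theta$. Encode a cell or a line by concatenating the codes of its $k$ symbols and appending a fixed word of $S^{m-kh}$. We impose two kinds of conditions:
\begin{itemize}
\item $f(g)=0$ for each $g\in S^m$ that is not the code of a live cell;
\item $f(\alpha)=w(\alpha)\gamma_\lambda$ for the code $\alpha$ of each line $\lambda\in\Lambda$.
\end{itemize}

\paragraph*{Proof of correctness.}
The codes of the lines are distinct and lie outside $S^m$. So there are $d^m-|E|+|\Lambda|=N$ distinct points.

By~\eqref{eq:wildcard}, the conditions of the first kind say that $z$ is supported on the codes of live cells. The code of a cell matches the code of a line exactly when the cell lies on the line. So the conditions of the second kind are then the line-sum equations. Thus the interpolants correspond linearly and bijectively to the solutions of $A\vx=\vb$ over $\F$. The case $\vb=0$ gives equality of the co-ranks.

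Finally, take an $\F_p$-linear map $\F\to\F_p$ that fixes $1$. Applied to each coordinate, it turns a solution over $\F$ into a solution over $\F_p$.

\paragraph*{Time complexity.}
We have $k\le m\le\log_2N$ and $R^{k-1}\le N$, so the line-sum system is built in time $\Ot(N)$. The weights $w_a$ take $O(d^2)\le O(N)$ field operations. To recover $z$ from $f$, evaluate $f$ on $S^m$ one variable at a time and use~\eqref{eq:wildcard}. This takes $\Ot(N)$ field operations.
\end{proof}

The hard points all lie in a grid of side $d+1$, just one more than the side of a grid on which interpolation is easy.

\begin{corollary}\label{cor:fixed-d}
Fix a setting, an integer $d\ge2$, and a finite field $\F$ of characteristic $p$ with $|\F|>d$. Suppose that interpolation over $\F$ with individual degree less than $d$, in any number of variables, takes time $O(N^\tau)$. Then $\sigma\le\tau$.
\end{corollary}

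\begin{proof}
Take $k=\lceil\sqrt m\,\rceil$ with $m\ge5$. The right side of~\eqref{eq:capacity} is at least
\[
d^{\,m-m/k-k}(30k)^{-k}=N^{1-O(\log m/\sqrt m)} .
\]
So the least $m$ that satisfies~\eqref{eq:capacity} has $N=s^{1+o(1)}$. Apply Theorem~\ref{thm:reduction}.
\end{proof}

This covers, for example, multilinear interpolation over $\F_3$. If instead $|\F|=d$, then $N$ distinct points fill the grid $\F^m$ and the problem takes near-linear time.

\subsection{From interpolation to sparse systems}\label{sec:upper}

Let $\F$ have $p^\nu$ elements. We regard $V$ as a $\nu N\times\nu N$ matrix over $\F_p$.

\begin{lemma}\label{lem:program}
Fix $m\ge1$ and $\varepsilon>0$. Given the $N=d^m$ points, one can construct a linear program over $\F_p$ that multiplies $V$ by a vector. Its length and its deterministic construction time are at most $N^{1+\varepsilon}\poly(\nu)$.
\end{lemma}

\begin{proof}
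Choose an integer $e$ such that $\mu=me$ exceeds $1/\varepsilon$. Put $\delta=\lceil d^{1/e}\rceil\le2N^{1/\mu}$. Writing exponents in base $\delta$ gives
\[
f(y_1,\dots,y_m)=\tilde f\bigl((y_j^{\delta^i})_{j\in[m],\,0\le i<e}\bigr).
\]
Here $\tilde f$ has $\mu$ variables and individual degree less than $\delta$, and its coefficients are those of $f$ padded with zeros. It therefore suffices to evaluate $\tilde f$ at $N$ known points of $\F^\mu$.

Let $\xi$ be the given generator of $\F$ over $\F_p$. Each of the $N$ points equals $\psi(\xi)$ for a tuple $\psi\in\F_p[t]^\mu$ of polynomials of degree less than $\nu$. Let $Q$ be the least power of $p$ with $Q>\nu\mu\delta$. Then $\tilde f(\psi(t))$ has degree less than $Q$.

Work in the ring $K=\F\otimes_{\F_p}\F_Q$. Differences of distinct elements of $\F_Q$ are units of $K$, so Lagrange's formula gives
\begin{equation}\label{eq:curve}
\tilde f(\psi(\xi))=\sum_{a\in\F_Q}\tilde f(\psi(a))\prod_{a'\in\F_Q\setminus\{a\}}\frac{\xi-a'}{a-a'} .
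\end{equation}
Every $\psi(a)$ lies in the grid $\F_Q^\mu$. The program first evaluates $\tilde f$ on this grid, one variable at a time, with $O(\mu Q^{\mu+1})$ operations in $K$. It then applies~\eqref{eq:curve} to each point, with $O(NQ)$ operations in total.

Each operation is an addition or a multiplication by a constant that does not depend on $f$. It therefore expands to $\poly(\nu,\log Q)$ linear instructions over $\F_p$. Since $Q=O(\nu N^{1/\mu})$, the total length is $N^{1+1/\mu}\poly(\nu,\log N)$. The constants and the points $\psi(a)$ are computed within the same bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a setting. For the upper bound, write the program of Lemma~\ref{lem:program} as a system of size $N^{1+\varepsilon}\poly(\nu)$. It extends the interpolation system, so it is nonsingular whenever $V$ is. Solving it shows $\iota_m\le(1+\varepsilon)\sigma$ for every $\varepsilon>0$. This part holds for all $m\ge1$.

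For the lower bound, take a system of size $s$ and set $k=m$, so that $h=1$. Let $d$ be the least integer satisfying~\eqref{eq:capacity}. Then $N=d^m=O(s^{m/(m-1)})$. A field $\F$ of characteristic $p$ with $d<|\F|\le pd$ can be constructed by exhaustive search in time $\Ot(d^2)$. Theorem~\ref{thm:reduction} solves the system with one interpolation over $\F$ and $\Ot(N)$ further deterministic time. It preserves nonsingularity. Since $\iota_m\ge1$, we get $\sigma\le\iota_m\cdot m/(m-1)$.
\end{proof}

\begin{corollary}\label{cor:cons}
Fix $p$ and a setting.
\begin{enumerate}
\item Suppose interpolation in characteristic $p$ takes time $N^\tau\poly(m,d,\log|\F|)$ for every $m$ and all sufficiently large $d$. Then $\sigma\le\tau$.
\item For every $\tau$, we have $\sigma\le\tau$ if and only if $\iota_m\le\tau$ for all $m$.
\item If $\iota_m=1$ for all $m$, then dense $n\times n$ systems over $\F_p$ can be solved in time $O(n^{2+\varepsilon})$ for every $\varepsilon>0$.
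\end{enumerate}
\end{corollary}

\begin{proof}
In the first part, let $c$ be the degree of the polynomial factor. Since $d^c=N^{c/m}$, we have $(1-1/m)\sigma\le\iota_m\le\tau+c/m$. Let $m\to\infty$. The second part follows from $\iota_m\le\sigma$ and $\iota_m\to\sigma$. In the third part we get $\sigma=1$, and a dense system has size $O(n^2)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:reduction} preserves the co-rank, and the converse reduction multiplies it by $\nu$. So the inequalities of Theorem~\ref{thm:main} also relate the exponents of computing the rank of a sparse matrix and the rank of $V$. The latter amounts to finding the dimension of the space of polynomials of individual degree less than $d$ that vanish on the points.
\end{remark}

\subsection{Erasure decoding of Reed--Muller codes}\label{sec:rm}

The code $\RM(r,m)$ consists of the evaluations on $\F_2^m$ of the multilinear polynomials of total degree at most $r$. In \emph{erasure decoding} we receive a word of length $N=2^m$ with some positions erased. We must output a codeword that agrees with all other positions, or report that none exists. If the rate stays bounded away from $0$ and $1$, then $r=m/2+O(\sqrt m)$.

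\begin{theorem}\label{thm:rm}
Let $p=2$, and let $\sigma$ refer to arbitrary matrices. Let $r=r(m)=m/2+o(m)$ be computable in time $\poly(m)$. Then worst-case erasure decoding of $\RM(r,m)$ has exponent exactly $\sigma$ in $N$, both for deterministic and for randomized algorithms.

The lower bound holds even when at most a $2^{-\sqrt m}$ fraction of the positions is erased. The reduction maps nonsingular systems to instances with exactly one consistent codeword.
\end{theorem}

\begin{proof}
The values of a multilinear polynomial on $\F_2^m$ are computed from its coefficients by $O(m2^m)$ additions, one variable at a time. The equations of this program, together with one equation per unerased position, form a system of size $\Ot(N)$. This proves the upper bound.

For the lower bound, put
\[
k=\lceil\sqrt m\,\rceil,\qquad h=2\Bigl\lfloor\frac{\min(r,m-r)}{k}\Bigr\rfloor,\qquad R=\binom{h}{h/2}\ge\frac{2^h}{h+1}.
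\]
Then $kh=m-o(m)$, and hence $(R/(30k))^{k-1}=2^{m-o(m)}$. Given a square system of size $s$, we can therefore choose $m$ with $N=s^{1+o(1)}$ so that Proposition~\ref{prop:embed} applies. Let $(E,\Lambda,\gamma)$ be the resulting line-sum system.

Encode the letters of $\Sigma$ by distinct binary words of length $h$ and weight $h/2$, and encode $\star$ by $h$ ones. To the $k$ blocks append a fixed word of length $m-kh$ and weight $r-kh/2$. Such a word exists because $kh/2\le\min(r,m-r)$. Codes of cells have weight $r$, and codes of lines have weight $r+h/2$.

The received word is $0$ at every point of weight at most $r$ that is not the code of a live cell. It is $\gamma_\lambda$ at the code of each $\lambda\in\Lambda$. All other positions are erased.

\paragraph*{Proof of correctness.}
Write $f=\sum_g z_gy^g$, where $g$ runs over the binary words of weight at most $r$. Then $f(\alpha)=\sum_{g\le\alpha}z_g$, with the coordinatewise order. By induction on the weight, $f$ vanishes at all points of weight less than $r$ exactly when $z_g=0$ for all $g$ of weight less than $r$. In that case $f(g)=z_g$ for every $g$ of weight $r$. So the prescribed values at points of weight at most $r$ say precisely that $z$ is supported on the codes of live cells.

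Two words of equal weight are comparable only if they are equal. Hence the code of a cell is below the code of a line exactly when the cell lies on the line. The remaining unerased positions therefore impose the line-sum equations. Consistent codewords correspond bijectively to solutions, and a solution is read off at the codes of the live cells. The reduction takes time $\Ot(N)$.

\paragraph*{Few erasures.}
Let $t=\lceil\sqrt m\,\rceil$. Apply the construction to $\RM(r-t,m-t)$, whose degree is again half the number of variables up to $o(m)$. Place the instance on the subcube of $\F_2^m$ where the last $t$ coordinates are $1$, and prescribe $0$ outside this subcube.

A multilinear polynomial vanishes outside the subcube exactly when it has the form $y_{m-t+1}\cdots y_m\,f_0(y_1,\dots,y_{m-t})$. Its degree is then at most $r$ exactly when $\deg f_0\le r-t$. So the consistent codewords correspond as before. At most $2^{m-t}$ positions are erased, and we still have $N=s^{1+o(1)}$.
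\end{proof}

\subsection{Two variables}\label{sec:biv}

Proposition~\ref{prop:embed} needs three directions, and we have no lower bound for interpolation at points of $\F^2$. We can treat the following more general problem, which we call \emph{bivariate interpolation at algebraic points}.

The input consists of distinct elements $a_j\in\F$, squarefree polynomials $P_j\in\F[x]$ whose degrees sum to $N=d^2$, and residues $G_j$ modulo $P_j$. The goal is a polynomial $f\in\F[x,y]$ of individual degree less than $d$ with $f(x,a_j)\equiv G_j\pmod{P_j}$ for all $j$. This prescribes $f$ at the $N$ distinct points $(\zeta,a_j)$, where $\zeta$ runs over the roots of $P_j$ in the algebraic closure. The input still consists of $O(N)$ elements of $\F$.

\begin{proposition}\label{prop:biv}
Let $\F$ be a finite field of characteristic $p$ with $|\F|\ge2n+6$. Solving a dense $n\times n$ system over $\F$ reduces to one instance of bivariate interpolation at algebraic points with $N\le(n+3)^2$. The reduction is Las Vegas, uses $\Ot(n^2)$ expected field operations, and preserves the co-rank.
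\end{proposition}

\begin{proof}
Let the system be $A\vx=\vb$. After adding one unknown and the equation that sets it to zero, if necessary, we may assume $p\nmid n+1$. Put $d=n+2$, so that $|\F|\ge2d$. For $j\in[n]$ let
\[
P_j=x^{n+1}+\sum_{i=1}^nA_{ij}x^i+\rho_j .
\]
The derivative of $P_j$ has degree $n$ and does not depend on $\rho_j$. So $P_j$ is squarefree for all but at most $n$ values of $\rho_j\in\F$. We sample $\rho_j$ until a gcd test succeeds. Let $P_{n+1}=x^{n+1}-1$ and $P_{n+2}=x^{n+1}-\rho$ with $\rho\notin\{0,1\}$. These are squarefree too.

Choose $S=\{a_1,\dots,a_d\}\subseteq\F$ and $a_0=\theta\notin S$. Set $G_j=0$ for $j\in[d]$. Let $P_0$ be a product of $d$ distinct linear factors, and set $G_0=\sum_{i=1}^nb_ix^i$. The degrees of the $P_j$ sum to $d(d-1)+d=d^2$.

Write $f=\sum_{j=1}^df_j(x)\varphi_{a_j}(y)$ in the basis~\eqref{eq:basis}. Since $\deg P_j=d-1$, the condition at $a_j$ says that $f_j=z_jP_j$ for a scalar $z_j$. The condition at $\theta$ then says that $\sum_jz_jP_j=G_0$. The coefficients of $x,\dots,x^n$ in this identity give $A(z_1,\dots,z_n)^{\top}=\vb$. The coefficients of $1$ and $x^{n+1}$ determine $z_{n+1}$ and $z_{n+2}$ uniquely, because $\rho\ne1$. So interpolants correspond linearly and bijectively to solutions.

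To recover $z$, evaluate on $S$ the coefficient of $x^{d-1}$ in $f$, which is $\sum_jz_j\varphi_{a_j}(y)$. The cost is dominated by an expected $O(n)$ gcd computations in degree $n+1$.
\end{proof}

So a near-linear bivariate algorithm that also handles algebraic points would solve dense systems in near-quadratic time. We do not know whether the same follows from an algorithm for points of $\F^2$ alone.

\paragraph{AI Statement} This paper, including its proofs, was written by an AI model.

\end{document}
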